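# A Direct Proof of Exact Recovery for Convex Exemplar-based Dirichlet Process Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The exemplar-based MAD-Bayes objectives for Dirichlet Process (DP) and Hierarchical DP (HDP) mixtures have natural convex relaxations. Yen et al. (2015) showed that these relaxations recover any sufficiently separated clustering. Their proof lifts the problem to a linear program and solves its KKT system case by case. In this paper, we prove the theorem, under the same separation conditions, from one inequality applied to each column of the assignment matrix. The argument uses no auxiliary program and no external result. It gives an explicit lower bound on the excess cost of every feasible solution, from which optimality and uniqueness follow together. It also shows that uniqueness holds exactly when each cluster has a single medoid, a condition used implicitly in the original proof.

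## 1. Introduction

Small-variance asymptotics turn inference in DP and HDP mixtures into clustering problems that charge a penalty for each cluster (Kulis & Jordan, 2012; Broderick et al., 2013). When centers must be chosen among the samples, the DP problem is uncapacitated facility location, and the HDP problem is facility location with service installation costs (Shmoys et al., 2004). Both are hard in general, so it is useful to know when their convex relaxations are exact.

For a single level of clusters, recovery under separation was proved by Elhamifar et al. (2012) and by Nellore & Ward (2013). The latter deduce it (their Corollary 7) from a KKT characterization for the k-medoids linear program. Del Pia & Ma (2021) later gave necessary and sufficient optimality conditions for the k-median relaxation through complementary slackness. None of these results covers the second penalty of the HDP model. That case is the main theorem (Theorem 2) of Yen et al. (2015), and theirs is the only earlier proof of it known to us. It introduces four families of multipliers, three of them indexed by pairs of samples. It then constructs them in four cases, splits the last case into three parts, and appeals to strict complementarity for uniqueness.

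In this paper, we show that the three pairwise families, and the work of constructing them, can be dropped. We divide the penalty of the given clustering among its samples and check that no column can collect more from these shares than it pays in penalty. The check is a sum over one data set, and depends only on whether that data set meets the cluster of the column.

The ingredients have a history. The equal shares are those of Nellore & Ward (2013), extended to two penalties by Yen et al. (2015, Eq. (26)). Pricing the rows so that the columns decouple is the weak-duality idea behind Lagrangian relaxation for facility location (Cornuéjols et al., 1977), and Goemans & Skutella (2004) interpret such prices as cost shares. Sums of positive parts appear in Erlenkotter (1978), as well as in Nellore & Ward (2013) and Del Pia & Ma (2021). Proving uniqueness by perturbing the costs is an idea of Mangasarian (1979). Our contribution is the short two-level estimate that combines them.

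Section 2 recalls the two programs, Section 3 states the guarantees, and Section 4 discusses ties and inexact solutions. Proofs are in the appendix, where Appendix C contains the whole proof of the main theorem.

## 2. Exemplar-Based MAD-Bayes

The samples are indexed by $[N]=\{1,\dots,N\}$, and $\mathbb D_{ij}\in\mathbb R$ is the cost of representing sample $i$ by sample $j$. Neither symmetry nor the triangle inequality is assumed. An $N\times N$ matrix $W=(w_{ij})$ is *feasible* if its entries are nonnegative and each row sums to 1.

### 2.1. Exemplar-based DP Mixture

For a penalty $\lambda\ge0$, the DP objective is

$$\sum_{i,j}\mathbb D_{ij}w_{ij}+\lambda\sum_j\max_i w_{ij}.\tag{1}$$

The *combinatorial problem* minimizes it over feasible 0/1 matrices, for which the last sum is the number of clusters. The *convex relaxation* minimizes it over all feasible matrices.

### 2.2. Exemplar-based HDP Mixture

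Now let $[N]$ be partitioned into nonempty data sets $\mathcal T_1,\dots,\mathcal T_D$, and let $d(i)$ index the data set containing $i$. Each data set pays a further penalty $\theta\ge0$ for each exemplar it uses:

$$F(W)=\sum_{i,j}\mathbb D_{ij}w_{ij}+\theta\sum_j\sum_d\max_{i\in\mathcal T_d}w_{ij}+\lambda\sum_j\max_i w_{ij}.\tag{2}$$

The combinatorial problem and its relaxation are defined as before. They are programs (5) and (6) of Yen et al. (2015).

## 3. Optimality Guarantee

A *clustering* is a partition $\{\mathcal S_k\}_{k\in\mathcal M}$ of $[N]$ in which each index $k$ is a medoid of its cluster. That is, $k\in\mathcal S_k$ minimizes $\sum_{i\in\mathcal S_k}\mathbb D_{ij}$ over $j\in\mathcal S_k$. Write $N_k=|\mathcal S_k|$, and $M(i)=k$ for $i\in\mathcal S_k$. The clustering is realized by the feasible 0/1 matrix $W^*$ with $w^*_{i,M(i)}=1$. Put

$$\delta_{ij}=\mathbb D_{ij}-\mathbb D_{i,M(i)},\qquad \Delta_j=\sum_{i\in\mathcal S_{M(j)}}\delta_{ij}.\tag{3}$$

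Thus $\Delta_j\ge0$ is the extra cost of letting $j$ represent its own cluster. The *medoids are unique* if $\Delta_j>0$ for all $j\notin\mathcal M$.

**Theorem 1.** *Let a clustering and a penalty $\lambda$ satisfy*

$$N_k\delta_{ij}<\lambda<N_k\delta_{ij'}\qquad\text{for all }k\in\mathcal M,\ \ i,j\in\mathcal S_k,\ \ j'\notin\mathcal S_k.\tag{4}$$

*Then $W^*$ minimizes (1) in both the combinatorial problem and the convex relaxation. In each, it is the only minimizer if and only if the medoids are unique.*

For the HDP model, let $\mathcal S_{k,d}=\mathcal S_k\cap\mathcal T_d$, $N_{k,d}=|\mathcal S_{k,d}|$ and $\mathcal D_k=\{d:\mathcal S_{k,d}\ne\emptyset\}$. The *share* of a sample $i\in\mathcal S_{k,d}$ is

$$p_i=\frac{\lambda}{N_k}+\frac{\theta}{N_{k,d}}.\tag{5}$$

**Theorem 2.** *Let a clustering and penalties $\lambda,\theta\ge0$ satisfy, for all $k\in\mathcal M$ and $j\in\mathcal S_k$,*

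$$p_i>\delta_{ij}\qquad\text{for all }i\in\mathcal S_k,\tag{6}$$

$$\frac{\lambda}{N_k}>\frac1{N_{k,d}}\sum_{i\in\mathcal S_{k,d}}\delta_{ij}\qquad\text{for all }d\in\mathcal D_k,\tag{7}$$

*and, for all $i,j$ in different clusters,*

$$p_i<\delta_{ij}\qquad\text{if }\mathcal D_{M(i)}\cap\mathcal D_{M(j)}\ne\emptyset,\tag{8}$$

$$p_i-\frac{\theta}{|\mathcal T_{d(i)}|}<\delta_{ij}\qquad\text{if }\mathcal D_{M(i)}\cap\mathcal D_{M(j)}=\emptyset.\tag{9}$$

*Let $\varepsilon>0$ be no larger than the slack in any instance of (8) or (9). Then every feasible $W$ satisfies*

$$F(W)-F(W^*)\ \ge\ \varepsilon\sum_{i,j:\,M(i)\ne M(j)}w_{ij}\ +\ \sum_j\Delta_j\max_i w_{ij}.\tag{10}$$

*In particular, $W^*$ minimizes (2) in both the combinatorial problem and the convex relaxation. In each, it is the only minimizer if and only if the medoids are unique.*

Conditions (6)–(9) are exactly conditions (8)–(11) of Yen et al. (2015). The bound (10) is an addition to their statement. Its first term charges for weight sent to a wrong cluster, and its second for the use of a wrong representative.

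Our convention $k\in\mathcal S_k$ loses no generality. The left sides of (8) and (9) are nonnegative, while $\delta_{ik}=0$ for $i\in\mathcal S_k$, so these conditions already prevent $k$ from lying in another cluster.

**Corollary 1.** *In the setting of Theorem 2, suppose the medoids are unique. Let $\gamma>0$ be the least of $\varepsilon$ and the numbers $\Delta_j/N_{M(j)}$ for $j\notin\mathcal M$. Then every feasible $W$ satisfies*

$$F(W)-F(W^*)\ge\gamma\sum_i\bigl(1-w_{i,M(i)}\bigr).$$

## 4. Practical Issues

### 4.1. Tied Medoids

Yen et al. (2015) state uniqueness without mentioning tied medoids, but their proof uses the strict inequality $\Delta_j>0$ as part of the definition of a medoid (their Appendix C.4). With that reading, Theorem 2 contains their theorem in full.

The strict reading is necessary. Take the points $0,1,10$ on the line with the usual distance, the clusters $\{0,1\}$ and $\{10\}$, and $\lambda=3$. Condition (4) reduces to $2<3<9$, yet either $0$ or $1$ can represent the first cluster at total cost 7. Nellore & Ward (2013) note the same exception for k-medoids. Even with ties, (10) shows that no minimizer places weight between different clusters.

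### 4.2. Solving the Relaxation Inexactly

Under the hypotheses of Corollary 1, any feasible $W$ whose cost exceeds the optimum by less than $\gamma/2$ has $w_{i,M(i)}>1/2$ for every $i$. Choosing the largest entry in each row then returns $W^*$ exactly.

**Conclusion.** Exact recovery for the exemplar-based DP and HDP relaxations follows from a single estimate on the columns of the assignment matrix. The same estimate determines when the optimum is unique and gives an accuracy to which it suffices to solve the relaxation.

## A. Notation

For a feasible $W$, write $m_j=\max_i w_{ij}$ and $m_{dj}=\max_{i\in\mathcal T_d}w_{ij}$, so that $0\le w_{ij}\le m_{dj}\le m_j$ for $i\in\mathcal T_d$. We write $t_+=\max(t,0)$ and use $\mathbf 1[\cdot]$ for an indicator. Empty sums are zero.

## B. Proof of Theorem 1

Taking $j=k$ in (4) shows that $\lambda>0$. Apply Theorem 2 with one data set and $\theta=0$. The left inequality of (4) is (6), and averaging it over $i$ gives (7). The right inequality is (8), and (9) is vacuous. □

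## C. Proof of Theorem 2

The shares (5) split $\lambda$ over each cluster and $\theta$ over each nonempty $\mathcal S_{k,d}$, so $F(W^*)=\sum_i(\mathbb D_{i,M(i)}+p_i)$. Put

$$c_{ij}=p_i-\delta_{ij}+\varepsilon\,\mathbf 1[M(i)\ne M(j)].$$

Since each row of $W$ sums to 1,

$$F(W)-F(W^*)=\varepsilon\sum_{i,j:\,M(i)\ne M(j)}w_{ij}+\sum_j\Bigl[\lambda m_j+\theta\sum_d m_{dj}-\sum_i c_{ij}w_{ij}\Bigr].\tag{11}$$

Fix a column $j$, let $k=M(j)$, and set $b_d=\sum_{i\in\mathcal S_{k,d}}(\lambda/N_k-\delta_{ij})$. Then $b_d\ge0$ by (7), and $\sum_d b_d=\lambda-\Delta_j$. For every $d$ we have

$$\sum_{i\in\mathcal T_d}(c_{ij})_+\le\theta+b_d.\tag{12}$$

Indeed, if $\mathcal T_d$ meets $\mathcal S_k$, then $c_{ij}>0$ on $\mathcal S_{k,d}$ by (6), and $c_{ij}\le0$ on the rest of $\mathcal T_d$ by (8), so the sum equals $\sum_{i\in\mathcal S_{k,d}}(p_i-\delta_{ij})=\theta+b_d$. Otherwise, each of its $|\mathcal T_d|$ terms is at most $\theta/|\mathcal T_d|$, by (8) or (9).

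Using (12) with $0\le w_{ij}\le m_{dj}$, and then $b_d\ge0$ with $m_{dj}\le m_j$, we get

$$\sum_i c_{ij}w_{ij}\ \le\ \sum_d(\theta+b_d)\,m_{dj}\ \le\ \theta\sum_d m_{dj}+(\lambda-\Delta_j)\,m_j .$$

So the bracket in (11) is at least $\Delta_jm_j$, which proves (10).

The right side of (10) is nonnegative, so the 0/1 matrix $W^*$ is optimal in both problems. If the medoids are unique, (10) forces row $i$ of any minimizer to vanish outside $\mathcal S_{M(i)}\cap\mathcal M=\{M(i)\}$, so the minimizer is $W^*$. If instead $\Delta_j=0$ for some $j\notin\mathcal M$, then swapping columns $j$ and $M(j)$ of $W^*$ gives a second 0/1 minimizer. □

## D. Proof of Corollary 1

In (10), use $\varepsilon\ge\gamma$ and, for $j\notin\mathcal M$,

$$\Delta_jm_j\ge\gamma N_{M(j)}m_j\ge\gamma\sum_{i\in\mathcal S_{M(j)}}w_{ij}.$$

Every entry $w_{ij}$ with $j\ne M(i)$ then appears with coefficient $\gamma$. In row $i$, these entries sum to $1-w_{i,M(i)}$. □
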